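# Capped Power Splitting for SWIPT in Planar Relay Interference Channels: Constant-Gap Optimality and the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study simultaneous wireless information and power transfer (SWIPT) in relay interference channels. Here $N$ two-hop links share a band, each relay is powered by a fraction of its received signal, and interference is treated as noise. Chen, Li, Jiang, Ma and Vucetic let each link choose this fraction selfishly. They observed in simulations that the Nash equilibrium (NE) is nearly optimal under low and moderate interference.

We consider planar networks with comparable hop lengths and bounded path loss of exponent $\tau>2$. We show that a locally computed cap on the splitting ratio makes the game nearly optimal at every interference level. At the capped equilibrium, every link is within a constant number of bits of the best rate it could have if all other relays were silent. Every decode-and-forward (DF) link also obtains a constant fraction of that rate. The constants do not depend on $N$, the density of the links or the source powers. A constant gap also holds on average under Rayleigh fading.

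We then determine the cost of omitting the cap, for equal source powers and no fading. The worst-case price of anarchy is $\Theta(N^{4/(\tau+2)})$ for DF and $\Theta(N)$ for amplify-and-forward (AF) relaying. The uncapped sum-rate grows linearly in every stationary ergodic deployment of finite positive density if and only if $\tau\ge4$. The capped sum-rate does so for every $\tau>2$.

## I. Introduction

A radio signal carries energy as well as information, and SWIPT uses it for both purposes [1]. A power splitting receiver sends one part of the incoming power to a harvester and the rest to a decoder [2]. Nasir *et al.* [3] applied this architecture to a relay with no supply of its own. Co-channel interference degrades the reception of such a relay but also powers it, and this tradeoff was analyzed for one relay in [4].

Chen *et al.* [5] considered many such relays in one band. They modeled each source-relay-destination link as a player that chooses its splitting ratio. They proved that the game has a unique NE and that best responses converge to it without messages between links. Their evidence for its efficiency was numerical, and the comparison with the optimum covered two links. They left source power control and random node positions for future work.

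Subsequently, [6] optimized powers and ratios jointly, using a centralized method that converges to a Karush-Kuhn-Tucker point. Power splitting was combined with multi-antenna interference alignment in [7]. Neither work bounds the distance to the global optimum. Large random SWIPT networks were studied in [8], with relays that have their own supply.

More is known for a single hop. Sum-rate maximization is NP-hard for general gains [9]. Under geometric path loss, Kesselheim [10] gave a centralized $O(\log N)$-approximation for utilities that vanish below unit signal-to-interference-plus-noise ratio (SINR). Halldórsson and Tonoyan [11] obtained a factor that is doubly logarithmic in the diversity of lengths and rates. The loss caused by local channel knowledge was examined in [12]. To our knowledge, no guarantee independent of network size and interference level has been published for wireless-powered relays.

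We therefore ask: *can relays that know only their own links match a central controller, however large and dense the network is?* In planar networks with comparable hop lengths they can, up to constants, and for all links at once. The NE of [5] does not achieve this. In a cluster of $b$ links each relay harvests from $b$ sources, so selfish relays can radiate a total power of order $b^2$. Our cap removes this quadratic growth while letting weak links use the harvested interference that they need.

Our results are as follows. They concern the rates defined in [5], and we make no claim about Shannon capacity.

- We cap the splitting ratios and bound the loss of each link, for arbitrary gains and source powers. In planar networks (Definition 1) the bound is a constant. In the multi-link topology of [5], with DF relays, equal powers and no fading, it is one bit.
- In planar networks, we reduce the joint design of source powers and splitting ratios to single-hop power control, up to a constant gap per link.
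- We extend the constant gap to average rates under Rayleigh fading. For equal powers and balanced hops, a second local rule has a constant gap averaged over the links, for arbitrary link lengths in any metric space.
- For planar networks with equal powers and no fading, we find the exact order of the price of anarchy of the uncapped game. We also show that its critical path loss exponent in stationary deployments is four.

Several ideas are borrowed. Convergence follows from the theory of Yates [13], who also treated clipped iterations. The price of anarchy originates in [14]. Holding interference at the noise level to obtain a constant gap is the principle of [15]. Lattice bounds on interference for $\tau>2$ are standard [16]. The exchange of sums in Appendix F is in the spirit of uplink-downlink duality [17].

Section II sets up the model, and Section III introduces the capped game. Section IV treats fading and unequal link lengths. Section V analyzes the uncapped game, and Section VI concludes. The proofs are in the Appendix.

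## II. System Model

We use the model of [5]. There are $N\ge2$ half-duplex links $S_i\to R_i\to D_i$, with no direct source-destination paths. The power gain from $S_i$ to $R_j$ is $G_{ij}>0$, and that from $R_i$ to $D_j$ is $H_{ij}>0$. Source $i$ has power $P_i>0$, the noise power is one, and the harvesting efficiency is $\eta\in(0,1]$. Put

$$X_i=P_iG_{ii},\qquad Y_i=\sum_{j\ne i}P_jG_{ji},\qquad \theta_i=\eta H_{ii},\qquad Z_i=\theta_i(X_i+Y_i).$$

Relay $i$ harvests a fraction $\rho_i\in[0,1]$ of its received power and transmits with power $Q_i=\rho_i\eta(X_i+Y_i)$. The interference at $D_i$ is

$$W_i=\sum_{j\ne i}Q_jH_{ji}=\sum_{j\ne i}\rho_jZ_j\frac{H_{ji}}{H_{jj}},\tag{1}$$

and the SINRs of the two hops are

$$\gamma_{i,1}=\frac{(1-\rho_i)X_i}{(1-\rho_i)Y_i+1},\qquad \gamma_{i,2}=\frac{\rho_iZ_i}{1+W_i}.$$

### A. AF and DF Relaying

Each link uses one of two protocols, and a network may mix them. The end-to-end SINRs of [5] can be written as

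$$\gamma_i^{DF}=\min(\gamma_{i,1},\gamma_{i,2}),\qquad \gamma_i^{AF}=F(\gamma_{i,1},\gamma_{i,2}),\qquad F(x,y)=\frac{xy}{1+x+y}.$$

The rate is $u_i=\frac12\log(1+\gamma_i)$, with logarithms to base two. Since $1+F(x,y)=(1+x)(1+y)/(1+x+y)$, every profile $\boldsymbol\rho$ satisfies

$$u_i^{DF}-\tfrac12\le u_i^{AF}\le u_i^{DF}.\tag{2}$$

We will often use the fact that, for $K\ge1$,

$$\log(1+\gamma/K)\ge\max\Big\{\tfrac1K\log(1+\gamma),\ \log(1+\gamma)-\log K\Big\}.\tag{3}$$

### B. The Power Splitting Game

In the game $\mathcal G$, link $i$ chooses $\rho_i\in[0,1]$ to maximize $u_i$. A map $\mathbf f$ on nonnegative vectors is *standard* if it is positive and nondecreasing, and $\alpha\mathbf f(\mathbf x)>\mathbf f(\alpha\mathbf x)$ for all $\alpha>1$. If a standard map has a fixed point, that point is unique and the iterates converge to it from any start [13].

**Theorem 1** (Chen *et al.* [5]). *With the other ratios fixed, $u_i$ increases strictly up to a point $\mathcal B_i(\boldsymbol\rho)\in(0,1)$ and then decreases strictly. For a DF link, this point solves $\gamma_{i,1}=\gamma_{i,2}$. For an AF link,*

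$$\mathcal B_i(\boldsymbol\rho)=\left(1+\sqrt{\frac{Z_i+W_i+1}{(X_i+Y_i+1)(W_i+1)}}\right)^{-1}.\tag{4}$$

*The map $\boldsymbol{\mathcal B}$ is continuous and standard, and $\mathcal G$ has a unique NE.*

### C. The Solo Rate

Suppose that all sources transmit, but every relay other than $R_i$ is silent. Let $\gamma_i^\circ$ be the largest DF SINR of link $i$ in this situation. It is attained at the ratio $\rho_i^\circ$ for which $\gamma_{i,1}=\rho_i^\circ Z_i=\gamma_i^\circ$. We call $u_i^\circ=\frac12\log(1+\gamma_i^\circ)$ the *solo rate*. For either protocol,

$$u_i(\boldsymbol\rho)\le u_i^\circ\quad\text{for all }\boldsymbol\rho.\tag{5}$$

Hence no controller can exceed the solo rates, even by time sharing between profiles. The trivial bounds on each hop, together with the choice $\rho_i=1/2$, give

$$\frac{m_i}2\le\gamma_i^\circ\le m_i,\qquad\text{where } m_i=\min(s_i,Z_i),\quad s_i=\frac{X_i}{1+Y_i}.\tag{6}$$

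### D. Planar Networks

Fix $\tau>2$ and $\beta>1$, and let $k(x)=(1+|x|)^{-\tau}$ for $x\in\mathbb R^2$.

**Definition 1.** A network is *planar* if there are points $x_1,\dots,x_N\in\mathbb R^2$, called anchors, and numbers $g,h>0$ such that

$$1\le\frac{G_{ij}}{g\,k(x_i-x_j)}\le\beta,\qquad 1\le\frac{H_{ij}}{h\,k(x_i-x_j)}\le\beta\qquad\text{for all }i,j.$$

Anchors may coincide, so the density of links is unrestricted. The definition covers the usual gains $d^{-\tau}$ under two conditions. The nodes of link $i$ must lie within a distance $d_1$ of $x_i$, and all transmitter-receiver distances in each hop must be at least $d_0$. Indeed, such a distance $d$ between links $i$ and $j$ then satisfies

$$\frac{d}{1+2d_1}\le1+|x_i-x_j|\le\Big(1+\frac{1+2d_1}{d_0}\Big)d.$$

Bounded shadowing only changes $\beta$.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $\tau$ and $\beta$. We write $A\asymp B$ if also $B\lesssim A$. When all sources have the same power $P$, we put $p=Pg$ and $\theta=\eta h$.

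## III. Distributed Power Splitting with a Cap

Let $a_i=X_i/(X_i+Y_i)$ be the share of the power at $R_i$ that comes from its own source. We define the cap

$$\bar\rho_i=\min\Big\{1,\ a_i\Big(1+\frac1{Z_i}\Big)\Big\}.\tag{7}$$

A ratio $\rho_i\in[0,1]$ obeys the cap exactly when

$$\rho_iZ_i\le\theta_iX_i+a_i.\tag{8}$$

The first term lets the relay spend everything it could harvest from its own source. The second lets it spend harvested interference too, but only enough to deliver $a_i$ times the noise power to its destination. The *capped game* $\bar{\mathcal G}$ is $\mathcal G$ with the action sets $[0,\bar\rho_i]$.

### A. Existence and Uniqueness of the Equilibrium

**Proposition 1.** *For any caps in $(0,1]$, the capped game has a unique NE. The iteration*

$$\rho_i(t+1)=\min\{\bar\rho_i,\ \mathcal B_i(\boldsymbol\rho(t))\}\tag{9}$$

*converges to it from every start, and is nonincreasing if $\boldsymbol\rho(0)=\bar{\boldsymbol\rho}$.*

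*Proof:* Given in Appendix A.

### B. Efficiency of the Equilibrium

We first identify how much interference a capped link can tolerate.

**Lemma 1.** *Suppose that $W_i\le\kappa\theta_iY_i+\Lambda$ for some $\kappa,\Lambda\ge0$. Then some $\rho_i\in[0,\bar\rho_i]$ achieves $\min(\gamma_{i,1},\gamma_{i,2})\ge\gamma_i^\circ/(1+\kappa+\Lambda)$.*

*Proof:* Given in Appendix B.

The caps of the other links produce interference of exactly this form. Define

$$\kappa_i=\frac{\sum_{j\ne i}P_jG_{jj}H_{ji}}{H_{ii}\sum_{j\ne i}P_jG_{ji}},\qquad \Lambda_i=\sum_{j\ne i}a_j\frac{H_{ji}}{H_{jj}},\qquad K_i=1+\kappa_i+\Lambda_i.$$

**Theorem 2.** *Let the gains and source powers be arbitrary. Suppose that all links obey their caps and that link $i$ plays a best response in $\bar{\mathcal G}$. If link $i$ uses DF, then*

$$u_i\ge\max\Big\{\frac{u_i^\circ}{K_i},\ u_i^\circ-\frac12\log K_i\Big\}.$$

*If it uses AF, then $u_i\ge u_i^\circ-\frac12\log(2K_i)$. In particular, these bounds hold for all links at the NE of $\bar{\mathcal G}$.*

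*In every planar network, $K_i\le K$ for a constant $K$ that depends only on $\tau$ and $\beta$.*

*Proof:* Given in Appendix C.

Here $\kappa_i$ compares the geometries of the two hops. The term $\Lambda_i$ stays bounded in a crowd because the shares $a_j$ of nearby links have a bounded sum, however many links there are.

By (5), the rate region lies in the box $\prod_i[0,u_i^\circ]$, and Theorem 2 places the capped equilibrium near its top corner. In a planar DF network, this one profile is therefore within a factor $K$ of the optimum for every weighted sum-rate, for the minimum rate and for the geometric mean of the rates. The cap is a protocol rule, but the same bounds limit what any link or coalition could gain by breaking it.

The constant is small for the topology simulated in [5], which has equally spaced parallel links and midpoint relays.

**Corollary 1.** *Suppose that the source powers are equal and $G_{ij}=H_{ij}=f(|i-j|)$ with $f$ nonincreasing. At the capped equilibrium, every DF link is within one bit of its solo rate and obtains at least a quarter of it.*

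*Proof:* Given in Appendix D.

*Remark 1:* For general gains, even a central controller cannot improve the SINR factor $K_i$ by a fixed percentage. Take two links with unit direct gains and powers $q/\eta$. Let the cross gains be $1/q$ in the first hop and $\kappa/q$ in the second. Then $K_i\le1+\kappa+\kappa/q$, and $\gamma_i^\circ\to q$ as $\eta\to0$. Under any profile, the link with the smaller ratio has SINR at most $(q+1)/(1+\kappa)$. Now let $q\to\infty$.

*Remark 2:* No profile can give all AF links a constant fraction of their individual optima. Set all gains and powers, and $\eta$, equal to one. A single active AF relay achieves an SINR of order $1/N$. Under any profile, however, the link with the smallest ratio has $\gamma_i\le\gamma_{i,1}\gamma_{i,2}\le(N-1)^{-2}$.

### C. Joint Design with Source Power Control

Since $K$ does not depend on the source powers, the two design problems separate. Define

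$$\hat u_i(\mathbf P)=\frac12\log\Big(1+\frac{P_iG_{ii}}{1+1/\theta_i+\sum_{j\ne i}P_jG_{ji}}\Big).$$

This is the rate in a single-hop interference channel whose noise has been raised to $1+1/\theta_i$.

**Corollary 2.** *In a planar network, $u_i\le\hat u_i(\mathbf P)+\frac12$ for all $\mathbf P$ and $\boldsymbol\rho$. For every $\mathbf P$, the capped equilibrium achieves $u_i\ge\hat u_i(\mathbf P)-\frac12\log(2K)$ for all $i$.*

*Proof:* Given in Appendix D.

The sources may thus solve a conventional power control problem while the relays run (9). The separation costs a constant number of bits per link.

### D. Distributed Algorithm

*1) Algorithm Description:* The procedure differs from that of [5] only in its initialization and in one clipping operation.

> **Algorithm 1: Capped Power Splitting**
> 1. Each relay computes $\bar\rho_i$ from (7) and sets $\rho_i(0)=\bar\rho_i$.
> 2. Each relay learns $W_i$ from its destination and applies (9).
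> 3. Step 2 is repeated as often as desired.

The bounds of Theorem 2 hold from the first update onward. At time $t\ge1$, link $i$ has responded optimally to the capped profile $\boldsymbol\rho(t-1)$. By Proposition 1, its actual interference at time $t$ is no larger.

*2) Implementation Discussion:* The cap uses only $X_i$, $Y_i$ and $Z_i$, which the algorithm of [5] already measures. A relay does not need to know $N$, $\tau$, $\beta$ or any position, and links exchange no messages.

## IV. Extension to Fading and Unequal Link Lengths

### A. Rayleigh Fading

Let all $G_{ij}$ and $H_{ij}$ be independent exponential variables, and let the game be played for each realization. A relay should not raise its power limit to compensate for a deep fade of its second hop. We therefore replace (7) by

$$\tilde\rho_i=\min\{1,\ a_i(1+\zeta_i/Z_i)\},\qquad \zeta_i=H_{ii}/\mathbb EH_{ii}.$$

**Theorem 3.** *Suppose that the mean gains form a planar network. There is a constant $C=C(\tau,\beta)$ such that, at the equilibrium with caps $\tilde\rho_i$, every link satisfies $\mathbb Eu_i\ge\mathbb Eu_i^\circ-C$. If the source powers are equal, every DF link also satisfies $\mathbb Eu_i\ge\mathbb Eu_i^\circ/C$.*

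*Proof:* Given in Appendix E.

### B. Links of Arbitrary Lengths

When link lengths vary widely, a different local rule controls the loss averaged over the links.

**Proposition 2.** *Let the nodes lie in any metric space, with gains $d^{-\tau}$ for any $\tau>0$. Suppose that the source powers are equal and $d(R_i,D_i)\le\lambda\,d(S_i,R_i)$ for all $i$. Let relay $i$ use $\rho_i^\circ$ if $X_i/Y_i\ge(2\lambda+2)^\tau$, and stay silent otherwise. Then*

$$\frac1N\sum_i(u_i^\circ-u_i)\le\frac12\log\big(2+2(2\lambda+2)^\tau\big).$$

*Proof:* Given in Appendix F.

## V. The Uncapped Game in Large Networks

In this section the networks are planar, the source powers are equal, and there is no fading.

### A. Power Escalation in Clusters

A *cluster* is a set $\mathcal C$ of $b\ge2$ links with a common anchor $x$. For a fixed $\delta>0$, we call it *mismatched* if

$$\sum_{j\in\mathcal C\setminus\{i\}}\frac{G_{ji}}{G_{ii}}\le(1-\delta)\sum_{j\in\mathcal C\setminus\{i\}}\frac{H_{ji}}{H_{ii}}\qquad\text{for all }i\in\mathcal C.\tag{10}$$

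Mismatched clusters of all sizes exist for every $\beta>1$. Take $G_{ii}=\beta g$ and give every other gain its smallest allowed value, so that $\delta=1-1/\beta$.

They also arise under pure path loss, with unit-length links and midpoint relays. On a horizontal line through $x$, place the nodes $(S,R,D)$ of $\lfloor b/2\rfloor$ links at offsets $(-\frac12,0,\frac12)$, and those of the others at $(\frac34,\frac14,-\frac14)$. The normalized gain between the two groups is $(2/3)^\tau$ in the first hop and $2^\tau$ in the second, so (10) holds with $\delta=1/2$. Either kind of cluster can be used in the constructions below, the second for a suitable $\beta$.

**Lemma 2.** *Let $\theta\le1$ and $\varepsilon_0=\delta/(4\beta^2)$. Consider a mismatched cluster of $b$ links, and put $e=\sum_{j\notin\mathcal C}k(x-x_j)$. If $e+1/p\le\varepsilon_0b$, then at the NE of $\mathcal G$ every relay in the cluster has $Q_j\gtrsim\eta pb$.*

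*Proof:* Given in Appendix G.

Each DF relay tries to bring its second hop up to the quality of its first. In a mismatched cluster they cannot all do so, and they raise their powers until they spend a constant fraction of what they receive.

### B. The Price of Anarchy

The *price of anarchy* is the maximal sum-rate divided by the sum-rate at the NE of $\mathcal G$. Let $\mathrm{PoA}_{DF}(N)$ and $\mathrm{PoA}_{AF}(N)$ be its suprema over pure DF and pure AF planar networks with $N$ links and equal source powers.

**Theorem 4.** *For every $\tau>2$ and $\beta>1$,*

$$\mathrm{PoA}_{DF}(N)\asymp N^{4/(\tau+2)},\qquad \mathrm{PoA}_{AF}(N)\asymp N.$$

*The upper bound of order $N$ also holds for networks that mix the protocols.*

*Proof:* Given in Appendix H.

For example, when $\tau=3$ the cap reduces the worst-case DF loss from order $N^{4/5}$ to a constant. The loss is caused by uneven density. For equally spaced links, the uncapped DF equilibrium already gives each link a constant fraction of its solo rate (see the end of Appendix H). This is consistent with the favorable simulations in [5].

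### C. Random Deployments

Divide the plane into cells $c+[0,1)^2$, $c\in\mathbb Z^2$, and let $b_c$ be the number of anchors in cell $c$. Consider an infinite planar network with fixed $P,g,h,\eta$ and any assignment of protocols. Assume that the field $(b_c)$ is stationary and ergodic, with $0<\mathbb Eb_0<\infty$.

Network $L$ consists of the $N_L$ links in the cells with $\|c\|_\infty\le L$. Let $U_L$ and $\bar U_L$ be its sum-rates at the NE of $\mathcal G$ and $\bar{\mathcal G}$, respectively.

**Theorem 5.** *The following hold almost surely as $L\to\infty$.*

*(a) $\liminf\bar U_L/N_L>0$.*

*(b) If $\mathbb E\,b_0^{4/\tau}<\infty$, then $\liminf U_L/N_L>0$.*

*(c) Suppose that the $b_c$ are independent, $\mathbb E\,b_0^{4/\tau}=\infty$ and $\theta\le1$. Suppose also that the links of each cell $c$ are anchored at $c$, and form a mismatched cluster whenever $b_c\ge2$. Then the NE rate of every fixed link tends to zero, and $U_L/N_L\to0$.*

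*Consequently, the uncapped sum-rate grows linearly in all such stationary ergodic deployments if and only if $\tau\ge4$.*

*Proof:* Given in Appendix I.

The interference from fixed-power transmitters of finite density is finite whenever $\tau>2$ [16]. Selfish use of harvested energy doubles this critical exponent, and the cap restores it. Poisson deployments satisfy (b) for every $\tau>2$, so a Poisson analysis would not reveal the collapse.

## VI. Conclusions

In planar networks with comparable hop lengths and bounded path loss of exponent $\tau>2$, the splitting ratios need almost no coordination. One local cap and one best response bring every link within a constant gap of the most that any controller could give it. Without the cap, relays in clusters re-radiate the interference that they harvest. For equal powers and no fading, we determined the resulting price of anarchy and showed that the critical exponent rises from two to four. For links of widely different lengths, our guarantee is only an average over links with equal source powers and balanced hops. Removing those restrictions remains open.

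## Appendix

### A. Proof of Proposition 1

By the unimodality in Theorem 1, the best response on $[0,\bar\rho_i]$ is $\min\{\bar\rho_i,\mathcal B_i\}$. This map is positive and nondecreasing. For $\alpha>1$,

$$\alpha\min\{\bar\rho_i,\mathcal B_i(\boldsymbol\rho)\}>\min\{\bar\rho_i,\mathcal B_i(\alpha\boldsymbol\rho)\},$$

so it is standard. It maps $\prod_i[0,\bar\rho_i]$ continuously into itself and hence has a fixed point. Uniqueness and convergence follow from [13]. If $\boldsymbol\rho(0)=\bar{\boldsymbol\rho}$, then $\boldsymbol\rho(1)\le\boldsymbol\rho(0)$, and monotonicity propagates this inequality. ∎

### B. Proof of Lemma 1

Drop the index $i$ and put $K=1+\kappa+\Lambda$. The bound $\gamma^\circ Y\le X$ reads $(1-a)\gamma^\circ\le a$. The bound $\gamma^\circ\le Z$ reads $a\gamma^\circ\le\theta X$. Adding them gives

$$\gamma^\circ\le\theta X+a.\tag{11}$$

Choose $\rho=\gamma^\circ(1+W)/(KZ)$, so that $\gamma_2=\gamma^\circ/K$. The hypothesis and $\gamma^\circ Y\le X$ give

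$$K\rho Z\le(1+\Lambda)\gamma^\circ+\kappa\theta X.\tag{12}$$

By (11), this implies $\rho Z\le\theta X+a$. Dividing (12) by $Z$ gives

$$K\rho\le(1+\Lambda)\rho^\circ+\kappa a\le\rho^\circ+K-1.$$

Hence $1-\rho\ge(1-\rho^\circ)/K>0$, and $\rho$ obeys the cap by (8). Finally, $\gamma_1$ is a concave increasing function of $1-\rho$ that vanishes at zero. Therefore $\gamma_1(\rho)\ge\gamma_1(\rho^\circ)/K=\gamma^\circ/K$. ∎

### C. Proof of Theorem 2

By (1) and (8),

$$W_i\le\sum_{j\ne i}(\theta_jX_j+a_j)\frac{H_{ji}}{H_{jj}}=\kappa_i\theta_iY_i+\Lambda_i.\tag{13}$$

A best response does at least as well as the ratio in Lemma 1. The rate bounds now follow from (2) and (3).

For planar networks we use three facts about the kernel. Sums run over $\mathbb Z^2$.

$$k(x+z)\asymp k(x)\quad\text{for }|z|\le2,\tag{14}$$

$$\sum_c\min\{1,Ak(c)\}\lesssim A^{2/\tau}\quad\text{for }A\ge0,\tag{15}$$

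$$\sum_{c'}k(c-c')\,k(c'-c'')\lesssim k(c-c'').\tag{16}$$

Fact (14) is the triangle inequality. For (15) with $A\ge1$, there are $O(A^{2/\tau})$ points with $1+|c|\le A^{1/\tau}$, and the others contribute $O(A\cdot A^{(2-\tau)/\tau})$. In particular $\sum_ck(c)\lesssim1$, which settles the case $A<1$. For (16), one of the two factors in each term is at most $2^\tau k(c-c'')$, and the other is summable.

Definition 1 gives $\kappa_i\le\beta^2$ term by term. Write $j\in c$ when $x_j$ lies in the cell $c+[0,1)^2$. For such $j$, (14) gives

$$a_j\le\frac{P_jG_{jj}}{\sum_{l\in c}P_lG_{lj}}\lesssim\frac{P_j}{\sum_{l\in c}P_l}.$$

Thus $\sum_{j\in c}a_j\lesssim1$ in every cell. If $i\in c_0$, then $\Lambda_i\lesssim\sum_ck(c_0-c)\sum_{j\in c}a_j\lesssim1$. ∎

### D. Proofs of Corollaries 1 and 2

In Corollary 1, $\kappa_i=1$. Put $A_j=\sum_{l=1}^Nf(|j-l|)$, so that $a_j=f(0)/A_j$. Since $f$ is nonincreasing, $A_j\ge\sum_{l=0}^{N-1}f(l)$. Each distance occurs at most twice in $\Lambda_i=\sum_{j\ne i}f(|i-j|)/A_j$. Hence $\Lambda_i\le2$ and $K_i\le4$.

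For Corollary 2, drop the index and put $\hat\gamma=X/(1+1/\theta+Y)$. The ratio $\rho=1/(1+\theta)$ gives $\gamma_1=\hat\gamma$ and $\rho Z\ge\hat\gamma$, so $\gamma^\circ\ge\hat\gamma$.

Conversely, (6) and (11) give $\gamma^\circ(1+Y)\le X$ and $\gamma^\circ/\theta\le X+1/\theta$. Adding these yields $\gamma^\circ\le2\hat\gamma+1$. Hence $\hat u\le u^\circ\le\hat u+\frac12$, and the claims follow from (5) and Theorem 2. ∎

### E. Proof of Theorem 3

Fix a link $i$ and omit its index where possible. In this proof, bars denote means. The caps give $Q_j\le\eta X_j+a_j/\bar H_{jj}$, so

$$W\le\tilde W:=\sum_{j\ne i}\big(\eta X_j+a_j/\bar H_{jj}\big)H_{ji}.$$

Let $\xi_l$ be independent unit exponential variables. For $j\in c$, (14) gives

$$\mathbb Ea_j\lesssim\mathbb E\,\frac{P_j\xi_j}{\sum_{l\in c}P_l\xi_l},$$

and the right-hand sides sum to one over the cell. The two hops are independent, so the computation in Appendix C yields $\mathbb E\tilde W\lesssim1+\bar\theta\bar Y$.

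Put $V=\tilde W/(1+\bar\theta\bar Y)$, so that $\mathbb EV\lesssim1$. Lemma 1 applies with $\Lambda=V$ and $\kappa=V\bar Y/(\zeta Y)$. Multiply the ratio it provides by $\min(1,\zeta)$. The new ratio obeys the cap $\tilde\rho$. Its first-hop SINR is no smaller, and its second-hop SINR is multiplied by $\min(1,\zeta)$. It therefore achieves

$$\min(\gamma_1,\gamma_2)\ge\gamma^\circ/\tilde K,\qquad \tilde K=(1+1/\zeta)^2(1+V)(1+\bar Y/Y).$$

The number $\mathbb E\log(1+1/\xi_1)$ is finite. It bounds $\mathbb E\log(1+\bar Y/Y)$, because $t\mapsto\log(1+1/t)$ is convex and $Y/\bar Y$ is a convex combination of unit exponentials. Also $\mathbb E\log(1+V)\le\log(1+\mathbb EV)$. Hence $\mathbb E\log\tilde K\lesssim1$, and (2) and (3) prove the first claim.

Now let the powers be equal, let link $i$ use DF, and put $\mu=\min\{\bar X/(1+\bar Y),\bar Z\}$. For a small $\varepsilon=\varepsilon(\tau,\beta)$, each of the events

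$$X\ge\varepsilon\bar X,\qquad Y\le\bar Y/\varepsilon,\qquad \tilde K\le1/\varepsilon$$

fails with probability at most $1/6$. For the last two this follows from Markov's inequality. The last event also forces $\zeta\ge\varepsilon$ and $Y\ge\varepsilon\bar Y$. When all three hold, (6) gives $\gamma_i\ge\varepsilon^3\mu/2$. Thus $\mathbb Eu_i\gtrsim\log(1+\mu)$.

It remains to show that $\mathbb Eu_i^\circ\lesssim\log(1+\mu)$. We have $\gamma^\circ\le\min(X,Z,X/Y)$ and $\min(\bar X,\bar Z,\bar X/\bar Y)\le2\mu$. Jensen's inequality handles $X$ and $Z$, so it suffices to prove

$$\mathbb E\log(1+X/Y)\lesssim\log(1+\bar X/\bar Y).\tag{17}$$

If $\bar Y\le2\beta\bar X$, the right-hand side is $\gtrsim1$, and (17) follows from $1+X/Y\le(1+X/\bar Y)(1+\bar Y/Y)$.

Otherwise, note that each summand of $Y$ has mean $\mu_j\le\beta\bar X$. By concavity of the logarithm,

$$\mathbb E\frac1Y=\int_0^\infty\prod_{j\ne i}\frac{1}{1+t\mu_j}\,dt\le\int_0^\infty(1+t\beta\bar X)^{-\bar Y/(\beta\bar X)}dt=\frac1{\bar Y-\beta\bar X}\le\frac2{\bar Y}.$$

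Since $X$ and $Y$ are independent, Jensen's inequality gives (17). ∎

### F. Proof of Proposition 2

Put $A=2\lambda+2$ and $\ell_i=d(S_i,R_i)$. A silent link has $\gamma_i^\circ\le X_i/Y_i<A^\tau$, so it loses at most $\frac12\log(1+A^\tau)$.

Let $i\ne j$ be active links, and put $\Delta=d(R_i,R_j)$. The activity condition gives $d(S_j,R_i)\ge A\ell_i$ and $d(S_i,R_j)\ge A\ell_j$. By the triangle inequality, $\Delta\ge(A-1)\max(\ell_i,\ell_j)$. Therefore

$$2\,d(R_j,D_i)\ge2\Delta-2\lambda\ell_i\ge\Delta+\ell_i\ge d(S_i,R_j),$$

which implies $H_{ji}/H_{jj}\le(2\lambda)^\tau G_{ij}/G_{jj}$. Summing (1) over the active links and exchanging the sums,

$$\sum_{i\text{ active}}W_i\le(2\lambda)^\tau\sum_{j\text{ active}}\gamma_j^\circ\frac{Y_j}{X_j}\le(2\lambda)^\tau\,\#\{\text{active links}\}.$$

An active link has $\min(\gamma_{i,1},\gamma_{i,2})=\gamma_i^\circ/(1+W_i)$. By (2) and (3), it loses at most $\frac12\log(2+2W_i)$. Jensen's inequality gives the claim. ∎

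### G. Proof of Lemma 2

Let $i$ be a link of the cluster with the smallest power $Q_i$. Since $X_i+Y_i\ge pb$, it suffices to show that $\rho_i\gtrsim1$.

If link $i$ uses AF, then $\theta_i\le\beta$ gives $(Z_i+W_i+1)/(W_i+1)\le\beta(X_i+Y_i+1)$. By (4), $\rho_i\ge1/(1+\sqrt\beta)$.

If it uses DF, put $B=\sum_{j\in\mathcal C\setminus\{i\}}H_{ji}/H_{ii}\ge b/(2\beta)$. The minimality of $Q_i$ gives $\gamma_{i,2}\le1/B$. At the NE we have $\gamma_{i,1}=\gamma_{i,2}$, so

$$Y_i+\frac1{1-\rho_i}\ge BX_i.$$

By (10), $Y_i\le(1-\delta)BX_i+\beta pe$. Hence

$$\frac1{1-\rho_i}\ge p\Big(\frac{\delta b}{2\beta}-\beta e\Big)\ge2,$$

where the last step uses $\beta e+2/p\le2\beta\varepsilon_0b$. Thus $\rho_i\ge1/2$. ∎

### H. Proof of Theorem 4

*1) Basic estimates.* Define

$$y_i=\sum_{j\ne i}k(x_i-x_j),\qquad n_i=1+y_i,\qquad w_i=\sum_{j\ne i}n_jk(x_i-x_j),\qquad t_i=\frac{n_i}{w_i}.$$

Under every profile,

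$$X_i\asymp p,\quad Y_i\asymp py_i,\quad Z_i\asymp\theta pn_i,\quad W_i\lesssim\theta pw_i,\quad m_i\asymp\min\{p,\,1/y_i,\,\theta pn_i\}.$$

At the NE, link $i$ does at least as well as with $\rho_i=1/2$. That choice gives

$$\gamma_{i,1}\ge s_i/2,\qquad \gamma_{i,2}\gtrsim\min(Z_i,t_i).\tag{18}$$

Since $n_j\le N$, we also have $w_i\le Ny_i$, and so

$$t_i\ge(1+1/y_i)/N\gtrsim(1+s_i)/N.\tag{19}$$

With the cell counts $b_c$, define for every $c\in\mathbb Z^2$

$$\nu(c)=\sum_{c'}b_{c'}k(c-c'),\qquad \Phi(c)=\sum_{c'}b_{c'}^2k(c-c').$$

Then $n_i\asymp\nu(c)$ for $i\in c$, and $b_c\le\nu(c)\lesssim\sqrt{\Phi(c)}$ by the Cauchy-Schwarz inequality. For any point $x$ of cell $c$, (14) and (16) give

$$\sum_jn_jk(x-x_j)\lesssim\sum_{c'}b_{c'}\nu(c')k(c-c')\lesssim\sum_{c'}\Phi(c')k(c-c')\lesssim\Phi(c).\tag{20}$$

In particular, $w_i\lesssim\Phi(c)$ for $i\in c$.

*2) The upper bound of order $N$.* By (18) and (19), a DF link has $\gamma_i\gtrsim m_i/N$ at the NE.

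An AF link never exceeds $F(s_i,Z_i)\le s_i$. At the NE it has $\gamma_i\gtrsim\min\{F(s_i,Z_i),F(s_i,t_i)\}$. By (19), $F(s_i,t_i)\asymp\min(s_i,t_i,s_it_i)\gtrsim s_i/N$.

So every link obtains a fraction $\gtrsim1/N$ of its largest possible SINR. By (3), the same holds for its rate.

*3) The upper bound for DF.* Put

$$T=N^{4/(\tau+2)},\qquad v_i=\min(m_i,t_i),\qquad U=\sum_i\log(1+v_i).$$

By (18), the NE sum-rate is $\gtrsim U$. By (5) and (6), the optimum is at most $\sum_i\log(1+m_i)$. Define

$$\varphi(z)=\min\{1,\ p\sqrt z,\ \theta pz\},\qquad \psi(z)=\min\{\varphi(z),\ \varphi(T)z/T\}.$$

Both functions are concave and nondecreasing and vanish at zero. Hence they are subadditive, $\varphi(z)/z$ is nonincreasing, and $\psi(z)=\varphi(z)$ for $z\ge T$. It suffices to prove

$$\sum_i\log(1+m_i)\lesssim TU+\sum_c\psi(\Phi(c)),\tag{21}$$

$$\sum_c\psi(\Phi(c))\lesssim TU.\tag{22}$$

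The first inequality charges badly served links to the area that is strongly jammed. The second charges this area to the equilibrium rates of the cells that jam it.

*Proof of (21).* Call link $i$ *exceptional* if $y_i<9^{-\tau}$ and $m_i>1$. Every other link has $m_i\lesssim\min\{1/n_i,\,p,\,\theta pn_i\}$. Consider the non-exceptional links of a cell $c$.

- If $\Phi(c)\ge T$, their total contribution is $\lesssim b_c\min\{1/\nu(c),\,p,\,\theta p\nu(c)\}\lesssim\varphi(\Phi(c))=\psi(\Phi(c))$.
- If $\Phi(c)<T$, each has $t_i\ge1/w_i\gtrsim1/T\gtrsim m_i/T$. Hence $\log(1+m_i)\lesssim T\log(1+v_i)$.

Next let $i$ be exceptional with $t_i\ge1$. Then $v_i\ge1$, and $m_i\lesssim Nv_i$ by (19). Since $\log N\lesssim T$, we again have $\log(1+m_i)\lesssim T\log(1+v_i)$.

Finally let $i$ be exceptional with $t_i<1$, so that $\log(1+v_i)\ge t_i\ge1/w_i$. Put $r_i=y_i^{-1/\tau}-1>8$. Every other anchor is at distance at least $r_i$ from $x_i$. The open discs $O_i$ with center $x_i$ and radius $r_i/2$ are therefore disjoint, and $O_i$ contains $\gtrsim r_i^2$ lattice points.

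For such a lattice point $c$ and any $j\ne i$, we have $|c-x_j|\le\frac32|x_i-x_j|$. Thus $\Phi(c)\gtrsim w_i$ by (20). Moreover, $m_i>1$ and $n_i\le2$ force $p\gtrsim1$ and $\theta p\gtrsim1$, so $\psi(z)\gtrsim\min(1,z/T)$. Using $m_i\lesssim(1+r_i)^\tau$, we obtain

$$\log(1+m_i)\lesssim r_i\le\frac T{w_i}+r_i^2\min\Big\{1,\frac{w_i}T\Big\}\lesssim T\log(1+v_i)+\sum_{c\in O_i}\psi(\Phi(c)).$$

The middle step is trivial for $w_i\ge T$, and is the arithmetic-geometric mean inequality otherwise. Summing over all cases proves (21).

*Proof of (22).* Call a cell $c$ *dominant* if $b_c^2\ge\varepsilon\Phi(c)$. By (16), we can fix $\varepsilon=\varepsilon(\tau,\beta)>0$ so that, for all $c$,

$$\sum_{c'\text{ not dominant}}b_{c'}^2k(c-c')\le\varepsilon\sum_{c'}\Phi(c')k(c-c')\le\tfrac12\Phi(c).$$

The dominant cells thus supply at least half of $\Phi$ everywhere. By subadditivity,

$$\sum_c\psi(\Phi(c))\le2\sum_{c'\text{ dominant}}\ \sum_c\psi\big(b_{c'}^2k(c)\big).\tag{23}$$

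For $1\le b\le N$ we have $\varphi(T)\le\varphi(N^2)\le\varphi(b^2)N^2/b^2$. Consequently

$$\psi(b^2k(c))\le\varphi(b^2)\min\{1,\ N^2k(c)/T\}.$$

By (15), the inner sum in (23) is $\lesssim\varphi(b_{c'}^2)(N^2/T)^{2/\tau}=T\varphi(b_{c'}^2)$.

In a dominant cell with $b$ links, each link has $n_i\asymp b$ and $w_i\lesssim b^2$. Hence $v_i\gtrsim\min\{1/b,\,p,\,\theta pb\}$, and the cell contributes $\gtrsim\varphi(b^2)$ to $U$. This proves (22).

*4) The lower bounds.* The price of anarchy is at least one, so we may assume that $N$ is large. Take any $\theta\le1$ and choose the source power so that $p=1/\theta$.

For DF, put $M=\lceil T\rceil\le N/2$. Anchor $M$ single links at distinct lattice points with $\sqrt M\le|x|\le6\sqrt M$. Let the remaining links form a mismatched cluster at the origin. Then $e\le M^{1-\tau/2}\le1$ and $1/p\le1$, so Lemma 2 applies.

Each single link has $y_i\lesssim1+NM^{-\tau/2}\lesssim1$, and hence $m_i\gtrsim1$ and $Z_i\lesssim1$. By Theorem 2, the optimal sum-rate is $\gtrsim M$.

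At the NE, each single link has $W_i\gtrsim N^2M^{-\tau/2}$. Their total rate is therefore $\lesssim M^{1+\tau/2}/N^2\lesssim1$. Each cluster link has $\gamma_i\le X_i/Y_i\lesssim1/N$. The NE sum-rate is thus $\lesssim1$, and the ratio is $\gtrsim T$.

For AF, take a mismatched cluster of $N-1$ links and one link at distance $N^{1/\tau}$ from it. The single link has $y_i\lesssim1$. With the cluster relays silent and $\rho_i=1/2$, it obtains a rate $\gtrsim1$.

At the NE, Lemma 2 gives this link $W_i\gtrsim N$, so its rate is $\lesssim1/N$. Each cluster link has $Z_i\lesssim N$ and $W_i\gtrsim N^2$, so $\gamma_i\le\gamma_{i,1}\gamma_{i,2}\lesssim N^{-2}$. The NE sum-rate is thus $\lesssim1/N$. ∎

If the anchors are equally spaced on a line, the counting in Appendix D gives $n_j\le2n_i$ for all $i,j$. Then $t_i\ge1/(2y_i)\gtrsim m_i$, and (18) shows that each DF link has $\gamma_i\gtrsim\gamma_i^\circ$ at the uncapped NE.

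### I. Proof of Theorem 5

Define $\nu$ and $\Phi$ as in Appendix H, but for the infinite network. They dominate the corresponding quantities of every network $L$. We use the pointwise ergodic theorem for $\mathbb Z^2$ [18]: the averages of an integrable function of a stationary ergodic field over the cubes $\|c\|_\infty\le L$ converge almost surely to its mean. In particular, $N_L/(2L+1)^2\to\mathbb Eb_0$.

*(a)* Since $\mathbb E\nu(0)\lesssim\mathbb Eb_0$, every $\nu(c)$ is finite almost surely. A link $i\in c$ has $Y_i\lesssim p\nu(c)$, and $W_i\lesssim1+\theta p\nu(c)$ by (13). The ratio $a_i/2$ obeys the cap and gives

$$\gamma_{i,1}\ge s_i/2,\qquad \gamma_{i,2}=\frac{\theta_iX_i}{2(1+W_i)}.$$

Hence $u_i\ge f(\nu(c))$ for a bounded positive function $f$ that does not depend on $L$. The ergodic theorem gives

$$\liminf\bar U_L/N_L\ge\mathbb E[b_0f(\nu(0))]/\mathbb Eb_0>0.$$

*(b)* By stationarity and (15),

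$$\mathbb E\sum_c\min\{1,b_c^2k(c)\}=\mathbb E\sum_c\min\{1,b_0^2k(c)\}\lesssim\mathbb E\,b_0^{4/\tau}<\infty.$$

So $\Phi(0)$, and with it every $\Phi(c)$, is finite almost surely. A link $i\in c$ has $X_i\ge p$, $Z_i\ge\theta p$, $Y_i\lesssim p\sqrt{\Phi(c)}$ and $t_i\gtrsim1/\Phi(c)$. By (18), its NE rate is at least a bounded positive function of $\Phi(c)$. We conclude as in (a).

*(c)* Put $e_c=\sum_{c'\ne c}b_{c'}k(c-c')$. This variable has finite mean and is independent of $b_c$. Call $c$ *loud* if $b_c\ge2$ and $e_c+1/p\le\varepsilon_0b_c$. Lemma 2 applies to a loud cell in every network $L$ that contains it.

The events $E_c=\{b_c\ge k(c)^{-1/2}\}$ are independent, and

$$\sum_c\Pr(E_c)=\mathbb E\,\#\{c:1+|c|\le b_0^{2/\tau}\}\gtrsim\mathbb E\,b_0^{4/\tau}=\infty.$$

By the second Borel-Cantelli lemma, infinitely many of them occur.

If $|c|$ is large, $E_c$ occurs and $c$ is not loud, then $e_c\ge\frac{\varepsilon_0}2k(c)^{-1/2}$. By independence and two applications of Markov's inequality, this has probability at most $2\varepsilon_0^{-1}\,\mathbb Eb_0\,\mathbb Ee_0\,k(c)$. These probabilities are summable, so only finitely many such cells exist.

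Hence infinitely many loud cells satisfy $b_c^2k(c)\ge1$. By stationarity, almost surely for every $c$,

$$\Omega_r(c):=\sum_{\substack{c'\text{ loud}\\0<\|c'-c\|_\infty\le r}}b_{c'}^2k(c-c')\ \longrightarrow\ \infty\qquad(r\to\infty).$$

Let $i\in c$ with $\|c\|_\infty\le L-r$. Lemma 2 gives $W_i\gtrsim\theta p\,\Omega_r(c)$ at the NE of network $L$. Since $\gamma_i\le\min(X_i,Z_i/W_i)$,

$$u_i\lesssim\min\{p,\ \nu(c)/\Omega_r(c)\}.$$

Letting $L$ and then $r$ tend to infinity shows that the rate of each fixed link tends to zero.

For fixed $r$, the cells with $L-r<\|c\|_\infty\le L$ contain $o(N_L)$ links, each of rate $\lesssim p$. The ergodic theorem therefore gives

$$\limsup_{L\to\infty}\frac{U_L}{N_L}\lesssim\frac{\mathbb E\big[b_0\min\{p,\ \nu(0)/\Omega_r(0)\}\big]}{\mathbb Eb_0}.$$

The right-hand side tends to zero as $r\to\infty$, by dominated convergence.

Finally, if $\tau\ge4$, then $\mathbb E\,b_0^{4/\tau}\le\mathbb Eb_0<\infty$, so (b) always applies. Since each rate is $\lesssim p$, the growth is exactly linear. If $\tau<4$, there is a law on the nonnegative integers with finite mean and infinite moment of order $4/\tau$, and (c) supplies a deployment with sublinear growth. ∎
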